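# No-cloning makes computation-and-forward optimal: capacity of the symmetric pure-loss coherent-state relay network above a photon-number threshold

Claude

*Autonomous unpublished manuscript*

## Abstract

In the quantum one-hop relay network, two senders exchange classical messages through a relay, which they reach over a classical-quantum multiple access channel (cq-MAC). A relay with a classical signal and ideal downlinks attains the cut-set bound by giving each sender a copy of that signal. A quantum signal cannot be copied, and we turn this obstruction into a converse bound that holds for every relay operation.

We apply the bound to the two-phase bosonic network in which each sender uses coherent states, with arbitrary modulation and on average at most $N$ received photons per mode. For pure loss and $N>121/9$, the capacity is exactly $\min\{g(2N)-\log 2,\,C_A,\,C_B\}$. Here $g$ is the entropy of a thermal state and $C_A,C_B$ are the classical capacities of the downlinks. In this regime, computation-and-forward is optimal among all relaying strategies, and the cut-set bound $g(N)$ is unattainable even with unlimited noiseless quantum downlinks. For the same range of $N$ and $N_0\le1$ thermal photons, we determine the capacity to within $N_0\log\frac{9N+121}{9N-121}$.

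## I. Introduction

Distant users of a quantum network often communicate through an intermediate node, such as a satellite. The simplest such topology is the one-hop relay network. Two senders, A and B, transmit at the same time over a cq-MAC. The relay then transmits to both of them, and each sender tries to recover the other's message.

The relay can decode both messages with a simultaneously-decodable (SD) code [2], [3]. Hayashi and Vázquez-Castro [1] showed that it can do better with a computation (COMP) code, which reveals the modulo sum of the messages. Broadcasting this sum is the computation-and-forward (CAF) strategy, whose classical version was developed in [4]–[6]. The paper [1] gave lower and upper bounds on the rate of COMP codes and evaluated them for binary phase shift keying (BPSK). It left the optimal rate open and asked about other modulations and noisy bosonic channels.

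Achievable computation rates for nonuniform inputs were obtained in [7]. The downlink phase after full decoding was solved in [8], and coding schemes and cut-set bounds for one-way quantum relays appear in [9].

These results do not determine the capacity of the network, because the relay need not decode anything. In a classical network with ideal downlinks, it simply forwards its observation to both senders. Each sender removes its own contribution, and the cut-set bound is attained. A quantum relay may likewise use an approximate cloner, a collective measurement, or any other operation. To our knowledge, no published converse for this quantum network improves on the cut-set bound.

In this work, we determine the capacity of the two-phase pure-loss network with coherent-state inputs, when both senders have the same received photon budget $N>121/9\approx13.4$. No relay operation beats CAF in this regime, however good the downlinks are. The result also holds approximately under weak thermal noise.

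The reason is the no-cloning theorem [10]. Quantitative forms of this theorem are known for ensembles [11] and for guessing games [12], but here we need one that is exact at the level of rates. We show that any quantum relay can be bounded in terms of a *classical* random variable, which pays a penalty for its distance from the transmitted signal. A classical entropy inequality then completes the converse.

## II. Results

### A. Converse bound for arbitrary relay operations

Logarithms are natural. We write $H$ for Shannon or von Neumann entropy and $h$ for differential entropy. The norm $\|\cdot\|$ is the Euclidean or operator norm, and $\|\cdot\|_2$ is the Hilbert–Schmidt norm.

A code of length $n$ and rate $R$ carries independent messages $M_A,M_B$, each uniform on a set of at least $e^{nR}$ elements. It has two phases.

1. Sender $k\in\{A,B\}$ feeds a codeword $X_k=\phi_k(M_k)$ to $n$ uses of the cq-MAC. The relay receives a quantum system $Y$.
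2. The relay applies an arbitrary quantum channel to $Y$ and feeds the output to $n$ uses of each of two memoryless downlinks. Sender $k$ receives $Y_k$ and estimates the other message by a measurement that may depend on $M_k$.

There is no feedback during Phase 1 and no preshared entanglement. The downlinks may be cq-channels, as in [1], or fully quantum channels. Their classical capacities are $C_A$ and $C_B$, and the value $\infty$ stands for an ideal link that carries any quantum system.

The exchange capacity $C_{\rm EX}$ is the supremum of the rates achievable with vanishing average error. By Fano's inequality, an achievable rate satisfies $R\le\min\{C_A,C_B\}$ and

$$
2nR\le I(X_A;Y_B|X_B)+I(X_B;Y_A|X_A)+o(n).\tag{1}
$$

The following theorem bounds the right side without reference to the relay. It does not depend on the dimension, so we can apply it to whole codewords.

**Theorem 1.** *Let $X_A,X_B$ be independent random variables on finite sets, and let $X=(X_A,X_B)$. Let $Y$ be in the state $W_X$ on a separable Hilbert space, with $H(Y)<\infty$. For $\theta>0$, define*

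$$
\Psi_\theta:=\min\Big\{I(X_A;X')+I(X_B;X')-2\,\mathbb E\log\big\|W_X^\theta W_{X'}^\theta\big\|\Big\},\tag{2}
$$

*where the minimum is over joint distributions of $(X,X')$ in which both variables have the given distribution of $X$. Then the output $Y_AY_B$ of any quantum channel applied to $Y$ satisfies*

$$
I(X_A;Y_B|X_B)+I(X_B;Y_A|X_A)\le 2I(X;Y)+4\theta H(Y|X)-\Psi_\theta.\tag{3}
$$

The proof is in Appendix B. For pure states $W_x=|\psi_x\rangle\langle\psi_x|$, we have $H(Y|X)=0$, and the norm in (2) is $|\langle\psi_X|\psi_{X'}\rangle|$.

To interpret (3), suppose that both senders could receive perfect copies of $Y$. The left side would then equal $2I(X;Y)-I(X_A;Y)-I(X_B;Y)$. Theorem 1 replaces $Y$ in the two subtracted terms by a classical variable $X'$, and charges $X'$ for describing the state inaccurately.

### B. Application to coherent-state modulation over the lossy bosonic channel

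As in [1], the relay's mode is

$$
\hat a_R=\sqrt\tau\,\hat a_A+\sqrt\tau\,\hat a_B+\sqrt{1-2\tau}\,\hat a_E .
$$

Sender $k$ emits the coherent state $|\tau^{-1/2}x_k\rangle$, and a thermal environment contributes $N_0$ photons per mode at the relay. For codewords $x_A,x_B\in\mathbb C^n$, the relay receives

$$
W_x=\hat D(x_A+x_B)\,\rho_{N_0}^{\otimes n}\,\hat D(x_A+x_B)^\dagger.\tag{4}
$$

Here $\hat D$ is the displacement operator. The thermal state $\rho_t$ has mean photon number $t$ and entropy $g(t)=(t+1)\log(t+1)-t\log t$. Pure loss is the case $N_0=0$.

We allow every modulation. The only constraint is $\mathbb E\|X_k\|^2\le nN$ for $k=A,B$. Define

$$
K:=\frac{121}{9},\qquad R_{\rm CAF}:=g(2N+N_0)-g(N_0)-\log2,\qquad \varepsilon:=N_0\log\frac{N+K}{N-K}.
$$

**Theorem 2.** *Let $N>K$ and $0\le N_0\le1$. For the uplink (4) and any downlinks,*

$$
\min\{R_{\rm CAF},C_A,C_B\}\le C_{\rm EX}\le\min\{R_{\rm CAF}+\varepsilon,C_A,C_B\}.\tag{5}
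$$

*Every rate below the lower bound is achieved by CAF over a suitable prime field. In particular, for pure loss,*

$$
C_{\rm EX}=\min\{g(2N)-\log2,\ C_A,\ C_B\}.\tag{6}
$$

The proof is in Methods.

### C. Comparison of relaying strategies

Consider pure loss with ideal downlinks. The cut-set bound is the single-sender capacity $g(N)$. Since $g'(t)=\log(1+1/t)<1/t$, the capacity (6) is strictly smaller:

$$
0<g(N)-C_{\rm EX}=\frac1{4N}+O(N^{-2}).
$$

| Strategy or bound | Rate | Bits per use at $N=14$ |
|---|---|---|
| Decode both messages | $g(2N)/2$ | 3.138 |
| Heterodyne and forward the outcome | $\log(1+N)$ | 3.907 |
| CAF, equal to the capacity | $g(2N)-\log2$ | 5.276 |
| Cut-set bound | $g(N)$ | 5.300 |

The last gap is numerically small, but it is due entirely to no-cloning: two perfect copies of $Y$ would close it. Downlink resources beyond $g(2N)-\log 2$ classical nats per use give no gain, even if they are quantum.

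Every COMP code gives an exchange code when the downlinks are ideal. Hence, for pure loss and $N>K$, the computation capacity of [1], optimized over the prime field and the modulation, also equals $g(2N)-\log2$.

With thermal noise, the cut-set bound $g(N+N_0)-g(N_0)$ exceeds $R_{\rm CAF}$ by $(1+2N_0)/(4N)+O(N^{-2})$, whereas $\varepsilon=2KN_0/N+O(N^{-3})$. Thus the cut-set bound remains unattainable for $N_0\le0.009$ and all sufficiently large $N$.

## III. Discussion

CAF was proposed in [1] as a way to relieve the uplink bottleneck of a quantum network. For the symmetric pure-loss network above the threshold, Theorem 2 shows that nothing relieves it further. The conclusion is specific to quantum signals. In the classical Gaussian network with ideal downlinks, plain forwarding outperforms the lattice CAF rate of [5].

Some threshold is necessary in (6), because decoding both messages gives a larger rate when $N<1/2$. We do not know the smallest valid threshold. We also do not know whether $\varepsilon$ can be removed when $N_0>0$.

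Theorem 2 does not cover unequal photon budgets, nonclassical input states, or feedback. Nor does it give the capacity for a prescribed constellation such as BPSK. Theorem 1 applies to general cq-MACs, and evaluating $\Psi_\theta$ for other channels is a natural next step.

## IV. Methods

Throughout, $Z,Z_1,Z_2$ are circularly symmetric complex Gaussian vectors with identity covariance, independent of each other and of all signals. We write $\Sigma:=X_A+X_B$.

### A. Overlap of the received states

Let $\hat n$ be the total photon number operator. For $0<\mu<1$, $u\in\mathbb C^n$ and $\beta=\sqrt\mu\,u/(1+\mu)$, we have

$$
\mu^{\hat n/2}\hat D(u)\mu^{\hat n/2}=\exp\Big(-\frac{1-\mu}{2(1+\mu)}\|u\|^2\Big)\,\hat D(\beta)\mu^{\hat n}\hat D(\beta).\tag{7}
$$

To check this, apply both sides to the vectors $e_z=e^{\|z\|^2/2}|z\rangle$, whose span is dense. These satisfy $\mu^{\hat n}e_z=e_{\mu z}$ and $\hat D(u)e_z=e^{-\|u\|^2/2-\bar u\cdot z}e_{z+u}$. Both sides give $e^{-\|u\|^2/2-\sqrt\mu\,\bar u\cdot z}e_{\mu z+\sqrt\mu\,u}$. The norm of (7) is therefore its scalar prefactor.

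We choose

$$
\mu:=\frac{N-K}{N+K},\qquad s:=\frac{1-\mu}{2(1+\mu)}=\frac K{2N}<\frac12 .
$$

If $N_0>0$, define $\theta>0$ by $(N_0/(1+N_0))^{2\theta}=\mu$. Then

$$
(\rho_{N_0}^{\otimes n})^\theta=(1+N_0)^{-n\theta}\mu^{\hat n/2},\qquad 2\theta\big[g(N_0)-\log(1+N_0)\big]=\varepsilon .
$$

Write $\sigma=x_A+x_B$ and $\sigma'=x'_A+x'_B$. Since $H(Y|X)=ng(N_0)$, identity (7) gives

$$
2\theta H(Y|X)+\log\big\|W_x^\theta W_{x'}^\theta\big\|\le n\varepsilon-s\|\sigma-\sigma'\|^2.\tag{8}
$$

If $N_0=0$, then (8) holds for every $\theta>0$, because $|\langle\sigma|\sigma'\rangle|=e^{-\|\sigma-\sigma'\|^2/2}$.

### B. Rate for COMP codes

We prove the lower bound in (5). The finite-alphabet rate (9) below is known [7]. We derive it by the hashing method of [15] to make the energy constraint explicit. In this subsection, $X_A,X_B,\Sigma,Y$ refer to a single channel use.

Let $P$ be a distribution on a finite set $\mathcal A\subset\delta(\mathbb Z+i\mathbb Z)$ with second moment below $N$. Choose a prime $p$ so large that reduction of the integer coordinates modulo $p$ is injective on $\mathcal A+\mathcal A$. We can then regard words and their sums as vectors in $\mathbb F_p^{2n}$.

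Let $X_A^n,X_B^n$ be independent and i.i.d. with distribution $P$. Fix $R_0>H(\Sigma|Y)$ and $R>0$ with $R+R_0<H(X_A)$. Let $F_0,F$ be independent, uniformly random linear maps on $\mathbb F_p^{2n}$ with output rates $R_0,R$. We use two standard facts, both averaged over these maps.

- Since $R+R_0<H(X_k)$, the pair $(F_0X_k^n,FX_k^n)$ is asymptotically uniform in total variation [13].
- Since $R_0>H(\Sigma|Y)$, the word $\Sigma^n$ can be recovered from $F_0\Sigma^n$ and $Y^n$ with vanishing error [14]. We may first truncate $Y$ to finite dimension, which changes $H(\Sigma|Y)$ arbitrarily little.

Take public uniform vectors $E_A,E_B$. Sender $k$ draws its word from $P^n$ conditioned on $(F_0X_k^n,FX_k^n)=(E_k,M_k)$. It sends the zero word if this condition cannot be met or if the drawn word has energy above $nN$.

By the first fact and the law of large numbers, this experiment is within $o(1)$ in total variation of the one in which the words are i.i.d. and $(E_k,M_k)$ are their hash values. In the latter experiment, the relay knows $F_0\Sigma^n=E_A\oplus E_B$. By the second fact, it recovers $\Sigma^n$ and hence $F\Sigma^n=M_A\oplus M_B$. Fixing a good realization of all auxiliary randomness gives deterministic COMP codes at every rate below

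$$
H(X_A)-H(\Sigma|Y)=H(Y)-g(N_0)-\big[H(\Sigma)-H(X_A)\big].\tag{9}
$$

Now let $q$ be a continuous, compactly supported, zero-mean density on $\mathbb C$ with second moment below $N$. Take $P$ proportional to $q$ on the grid. As $\delta\to0$, Riemann sums give

$$
H(\Sigma)-H(X_A)\to h(q*q)-h(q)\le\log(2\pi eN)-h(q).
$$

Let $q$ approach the Gaussian density of variance $N$ by truncation and rescaling, so that $h(q)\to\log(\pi eN)$. The state of $Y$ then tends to $\rho_{2N+N_0}$ in trace norm. By lower semicontinuity of entropy, the limit inferior of (9) is at least $R_{\rm CAF}$.

Finally, the relay sends $M_A\oplus M_B$ over each downlink with a channel code, which is possible when $R<\min\{C_A,C_B\}$. Each sender subtracts its own message. This proves the lower bound.

### C. Upper bound for arbitrary relays

We need the following classical inequality, proved in Appendix A.

**Lemma 1.** *Let $U_A,U_B$ be independent, zero-mean, finitely supported random vectors in $\mathbb C^n$ with $\mathbb E\|U_k\|^2\le n$. Let $T$ be any finite-valued random variable jointly distributed with them, and let $V=\sqrt{K/2}\,(U_A+U_B)+Z$, with $Z$ independent of $(U_A,U_B,T)$. Then*

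$$
I(V;T)-\tfrac12\big[I(U_A;T)+I(U_B;T)\big]\le n\log\frac{1+K}2.\tag{10}
$$

Fix a code, and let $X_A,X_B\in\mathbb C^n$ be its random codewords. We may assume that they have zero mean. Subtracting the means does not increase the energies, and it changes (4) by a fixed displacement that the relay can undo. Put

$$
\bar I:=\tfrac12\big[I(X_A;Y_B|X_B)+I(X_B;Y_A|X_A)\big].
$$

Apply Theorem 1 to the composition of the relay and the downlinks. Let $X'$ attain the minimum in (2), and let $\Sigma'=X_A'+X_B'$. By (8),

$$
\bar I\le I(X;Y)+n\varepsilon-\tfrac12\big[I(X_A;X')+I(X_B;X')\big]-s\,\mathbb E\|\Sigma-\Sigma'\|^2.\tag{11}
$$

Define $V:=\sqrt s\,\Sigma+Z$. The relative entropy between the distributions of $\sqrt s\,\sigma+Z$ and $\sqrt s\,\sigma'+Z$ is $s\|\sigma-\sigma'\|^2$. Since $X'-X-V$ is a Markov chain,

$$
s\,\mathbb E\|\Sigma-\Sigma'\|^2\ge I(X;V|X')=I(X;V)-I(V;X').
$$

Substitute this into (11), and use Lemma 1 with $U_k=X_k/\sqrt N$ and $T=X'$. We obtain

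$$
\bar I\le I(X;Y)-I(X;V)+n\log\frac{1+K}2+n\varepsilon.\tag{12}
$$

It remains to bound $I(X;Y)-I(X;V)$. The channel from $X$ to $V$ can be realized by measuring $Y$. Perform heterodyne detection, multiply the outcome by $\sqrt s$, and add Gaussian noise of variance $1-s(1+N_0)$. This variance is nonnegative because $s<1/2$ and $N_0\le1$.

Let $t:=\mathbb E\|\Sigma\|^2/n\le2N$. The same measurement maps $\rho_{t+N_0}^{\otimes n}$ to the centered Gaussian distribution of variance $1+st$. Monotonicity of relative entropy gives

$$
ng(t+N_0)-H(Y)=D\big(\rho_Y\,\big\|\,\rho_{t+N_0}^{\otimes n}\big)\ge n\log(1+st)-I(X;V),
$$

where $\rho_Y$ is the average received state. The function $g(t+N_0)-\log(1+st)$ is nondecreasing, because

$$
g'(t+N_0)\ge\frac1{1+N_0+t}\ge\frac s{1+st}.
$$

Evaluating it at $t=2N$ yields

$$
I(X;Y)-I(X;V)\le n\big[g(2N+N_0)-g(N_0)-\log(1+K)\big].
$$

Together with (12), this gives $\bar I\le n(R_{\rm CAF}+\varepsilon)$. By (1) and the downlink constraints, Theorem 2 follows. ∎

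## Appendix A. Analysis of Gaussian observations

We prove Lemma 1 by comparing auxiliary Gaussian observations of the two inputs. Auxiliary receivers [19] and entropy deficits relative to Gaussian inputs [18] are established converse tools. Our choice of unequal weights is related to the scaled lattice codes of [20].

### A. Preliminaries

Write

$$
U=(U_A,U_B),\qquad S=\frac{U_A+U_B}{\sqrt2},\qquad \Delta=\frac{U_B-U_A}{\sqrt2}.
$$

For a real matrix $G$ with two columns, apply $G$ to each coordinate of $(S,\Delta)^{\mathsf T}$ and add independent standard complex Gaussian noise. Up to statistical equivalence, this observation depends only on $J=G^{\mathsf T}G$, and we call it $O_J$. Two observations $O_J,O_{J'}$ with independent noises are together equivalent to $O_{J+J'}$.

Let $[u,v]$ denote the diagonal matrix with entries $u,v$. Then $V$ is equivalent to $O_{[K,0]}$. Define

$$
f(J):=\tfrac1nI(U;O_J|T),\qquad f_0(J):=\tfrac1nI(U;O_J),\qquad d(J):=\log\det(\mathbb 1+J)-f_0(J).
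$$

We use three facts, where monotonicity refers to the positive semidefinite order.

**(G1) The function $f$ is nondecreasing and concave.** Monotonicity follows by adding an observation. For a fixed input distribution, the mutual information of a linear Gaussian channel is concave in its matrix signal-to-noise ratio [16]. Apply this to each conditional distribution given $T$ and average.

**(G2) The function $d$ is nonnegative and nondecreasing.** We have

$$
n\big[f_0(J+J')-f_0(J)\big]=h(O_{J'}|O_J)-h(O_{J'}|U).
$$

Subtract from $O_{J'}$ the linear estimate based on $O_J$ that would be optimal for standard Gaussian inputs. The covariance matrix of $(S,\Delta)$, averaged over coordinates, is at most $\mathbb 1$. So the averaged covariance of the estimation error is at most its value for those Gaussian inputs. The Gaussian maximum-entropy bound gives

$$
f_0(J+J')-f_0(J)\le\log\det(\mathbb 1+J+J')-\log\det(\mathbb 1+J).
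$$

Thus $d$ is nondecreasing, and $d(0)=0$.

**(G3) The entropy power inequality [17].** For independent random vectors $Q_1,Q_2$ with finite differential entropies and $0\le t\le1$,

$$
h\big(\sqrt t\,Q_1+\sqrt{1-t}\,Q_2\big)\ge t\,h(Q_1)+(1-t)\,h(Q_2).
$$

We also define the single-sender deficits

$$
\gamma_k(t):=\log(1+t)-\tfrac1nI(U_k;\sqrt t\,U_k+Z)\ge0,\qquad \gamma:=\tfrac12(\gamma_A+\gamma_B).
$$

### B. Proof of Lemma 1

Put

$$
\iota:=\frac{I(U_A;T)+I(U_B;T)}{2n},\qquad \xi:=\frac1nI(V;T)-\iota-\log\frac{1+K}2 .
$$

We must show that $\xi\le0$. Take $b>0$ such that $a:=b+1/b$ satisfies $a^2\le K$, and consider

$$
O_\pm:=aS\pm b\Delta+Z=\frac{a\mp b}{\sqrt2}\,U_A+\frac{a\pm b}{\sqrt2}\,U_B+Z .
$$

Their matrices are $J_\pm=(a,\pm b)^{\mathsf T}(a,\pm b)$, with average $[a^2,b^2]$. The choice of $a$ gives

$$
\frac{(a-b)^2}2=\frac1{2b^2},\qquad 1+a^2+b^2=2(1+b^2)\Big(1+\frac1{2b^2}\Big).
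$$

Hence the identity $I(U_B;O_+)=I(U;O_+)-I(U_A;O_+|U_B)$ becomes

$$
\tfrac1nI(U_B;O_+)=\log2+\log(1+b^2)-d(J_+)+\gamma_A\Big(\frac1{2b^2}\Big).
$$

On the other hand,

$$
I(U_B;O_+)\le I(U_B;T)+I(U_B;O_+|T)\le I(U_B;T)+nf(J_+).
$$

The same relations hold for $O_-$ with A and B exchanged. Averaging the two cases and writing $\bar d:=\frac12[d(J_+)+d(J_-)]$, we get

$$
\log2+\log(1+b^2)-\bar d+\gamma\Big(\frac1{2b^2}\Big)\le\iota+\tfrac12\big[f(J_+)+f(J_-)\big].\tag{13}
$$

By (G1), the last term is at most $f([a^2,b^2])\le f([K,b^2])$. Since $h(b\Delta+Z_1|V,T)\le h(b\Delta+Z_1|V)$, we also have

$$
\begin{aligned}
f([K,b^2])&\le f([K,0])-f_0([K,0])+f_0([K,b^2])\\
&=-\tfrac1nI(V;T)+\log(1+K)+\log(1+b^2)-d([K,b^2]).
\end{aligned}
$$

Substitution into (13) gives

$$
\xi\le\bar d-\gamma\Big(\frac1{2b^2}\Big)-d([K,b^2]).\tag{14}
$$

We use (14) twice. First take $b=1$, so that $a=2$. In distribution,

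$$
O_+=\sqrt{\tfrac1{10}}\,\big(\sqrt5\,U_A+Z_1\big)+\sqrt{\tfrac9{10}}\,\big(\sqrt5\,U_B+Z_2\big).
$$

By (G3), $d(J_+)\le\frac1{10}\gamma_A(5)+\frac9{10}\gamma_B(5)$. For $J_-$ the weights are exchanged, so $\bar d\le\gamma(5)$. Since $\gamma\ge0$, inequality (14) yields

$$
\xi\le\gamma(5)-d([K,1]).\tag{15}
$$

Next take $b^2=1/10$, so that $a^2=121/10\le K$. Because $a^2/K+b^2=1$, we have $J_\pm\le[K,1]$. By (G2), $\bar d\le d([K,1])$. Since $d\ge0$, inequality (14) yields

$$
\xi\le d([K,1])-\gamma(5).\tag{16}
$$

Adding (15) and (16) gives $\xi\le0$. ∎

## Appendix B. Proof of Theorem 1

We build an operator $M$ from the two senders' decoding tests and bound $\|M\|_2$ from both sides. No-cloning enters through the fact that the two families of tests commute. Separating commuting tests in this way is related to the analysis of monogamy games in [12].

### A. Decoding tests

We may assume that $Y_A,Y_B$ are finite-dimensional. Indeed, local truncation gives another channel, and the left side of (3) is lower semicontinuous. We also assume that the distribution $P=P_A\times P_B$ of $X$ has full support on its alphabet $\mathcal X$. Put

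$$
I_A:=I(X_B;Y_A|X_A),\qquad I_B:=I(X_A;Y_B|X_B),\qquad H_0:=H(Y|X).
$$

Fix $\delta>0$ and take $m$ independent copies. From now on, $x=(x_A,x_B)$ denotes a sequence in $\mathcal X^m$, and $W_x$ is the corresponding product state. Using a Stinespring isometry, we regard $W_x$ as a state on $Y_A^mY_B^m$ and an environment. All limits are for $m\to\infty$.

The random coding theorem [21] states that i.i.d. codewords at a rate below the Holevo information can be decoded with vanishing expected error. Apply it to the cq-channel from $X_B$ to $X_AY_A$, whose Holevo information is $I_A$ by independence. Take $L=\lceil e^{m(I_A-\delta)}\rceil$ random codewords $c_1,\dots,c_L$. For each $x_A$, the decoder is a POVM $\{D_j(x_A)\}_j$ on $Y_A^m$.

With $j$ uniform and independent of the codebook, define $\Lambda_x:=\mathbb E[D_j(x_A)\,|\,c_j=x_B]$. Then $0\le\Lambda_x\le\mathbb 1$, and

$$
\mathbb E_x\operatorname{Tr}W_x\Lambda_x\to1,\qquad \sum_{x_B}P_B^m(x_B)\,\Lambda_x\le e^{-m(I_A-\delta)}\,\mathbb 1\quad\text{for every }x_A.\tag{17}
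$$

In the same way, we obtain operators $0\le\Gamma_x\le\mathbb 1$ on $Y_B^m$ with

$$
\mathbb E_x\operatorname{Tr}W_x\Gamma_x\to1,\qquad \sum_{x_A}P_A^m(x_A)\,\Gamma_x\le e^{-m(I_B-\delta)}\,\mathbb 1\quad\text{for every }x_B.\tag{18}
$$

Every $\Lambda_x$ commutes with every $\Gamma_{x'}$.

### B. Lower bound on the norm

Let $\Pi$ be a typical projector of $\mathbb E_xW_x$, so that $\operatorname{Tr}\Pi\le e^{m(H(Y)+\delta)}$ and $\mathbb E_x\operatorname{Tr}W_x\Pi\to1$. Let $\Pi_x$ be the spectral projector of $W_x$ for the interval $[e^{-m(H_0+\delta)},e^{-m(H_0-\delta)}]$. The law of large numbers gives $\mathbb E_x\operatorname{Tr}W_x\Pi_x\to1$.

Let $\mathcal T$ be the set of sequences whose type is within $m^{-1/3}$ of $P$ in total variation. Then $P^m(\mathcal T)\to1$. Define

$$
\widetilde W_x:=\Pi_xW_x,\qquad M:=\sum_{x\in\mathcal T}P^m(x)\,\Lambda_x\Gamma_x\widetilde W_x .
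$$

For $0\le Q\le\mathbb 1$, we have $\|(\mathbb 1-Q)W_x^{1/2}\|_2^2\le\operatorname{Tr}W_x(\mathbb 1-Q)$. Thus each of the contractions $\Pi,\Lambda_x,\Gamma_x,\Pi_x$ moves $W_x^{1/2}$ by $o(1)$ in Hilbert–Schmidt norm, on average over $x$. It follows that $\operatorname{Tr}\Pi M\to1$. By the Cauchy–Schwarz inequality, for large $m$,

$$
\|M\|_2^2\ge\frac{|\operatorname{Tr}\Pi M|^2}{\operatorname{Tr}\Pi}\ge\tfrac12\,e^{-m(H(Y)+\delta)}.\tag{19}
$$

### C. Upper bound on the norm

Expanding the square gives

$$
\|M\|_2^2\le\sum_{x,x'\in\mathcal T}P^m(x)P^m(x')\,c(x,x'),\tag{20}
$$

where

$$
c(x,x'):=\Big|\operatorname{Tr}\big[(\Lambda_{x'}\Gamma_{x'}\widetilde W_{x'})^\dagger\,\Lambda_x\Gamma_x\widetilde W_x\big]\Big| .
$$

Define

$$
\lambda(x|x'):=\big\|\Lambda_x\Lambda_{x'}\widetilde W_{x'}^{1/2}\big\|_2^2,\qquad
\kappa(x|x'):=\big\|\Gamma_x\Gamma_{x'}\widetilde W_{x'}^{1/2}\big\|_2^2,\qquad
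w(x,x'):=\big\|\widetilde W_x^{1/2}\widetilde W_{x'}^{1/2}\big\| .
$$

Because the two families of tests commute,

$$
\begin{aligned}
c(x,x')&=\Big|\operatorname{Tr}\big[(\widetilde W_x^{1/2}\widetilde W_{x'}^{1/2})(\widetilde W_{x'}^{1/2}\Lambda_{x'}\Lambda_x)(\Gamma_{x'}\Gamma_x\widetilde W_x^{1/2})\big]\Big|\\
&\le w(x,x')\sqrt{\lambda(x|x')\,\kappa(x'|x)} .
\end{aligned}
$$

Both $c$ and $w$ are symmetric in their arguments. Taking the geometric mean of this bound and the one with $x,x'$ exchanged, we obtain

$$
c(x,x')\le w(x,x')\big[\lambda(x|x')\,\kappa(x|x')\,\lambda(x'|x)\,\kappa(x'|x)\big]^{1/4}.\tag{21}
$$

We split (20) according to the joint type $\nu$ of $(x,x')$ and use the standard type estimates [22]. Let $\mathcal C_\nu$ be the corresponding type class. Both marginals of $\nu$ are within $m^{-1/3}$ of $P$, so all $o(1)$ terms below are uniform in $\nu$. The probability of the class satisfies

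$$
(P^m\times P^m)(\mathcal C_\nu)\le e^{-mD(\nu\|P\times P)}\le e^{-mI_\nu(X;X')}.\tag{22}
$$

To bound $w$, write $\widetilde W_x^{1/2}=(\Pi_xW_x^{1/2-\theta})W_x^\theta$. The two factors commute, and the first has norm at most $e^{-m(1/2-\theta)H_0+m(1/2+\theta)\delta}$. The operator norm is multiplicative under tensor products. Hence, on $\mathcal C_\nu$,

$$
w(x,x')\le\exp\Big(m\big[-(1-2\theta)H_0+(1+2\theta)\delta+\mathbb E_\nu\log\|W_X^\theta W_{X'}^\theta\|\big]\Big).\tag{23}
$$

Next fix $x_A$ and $x'$. Since $\Lambda_x^2\le\Lambda_x$, inequality (17) gives

$$
\sum_{x_B}P_B^m(x_B)\,\lambda(x|x')\le e^{-m(I_A-\delta)}.
$$

The sequences $x_B$ that complete $(x_A,x')$ to an element of $\mathcal C_\nu$ are equiprobable. If there are any, their total probability is at least

$$
(m+1)^{-|\mathcal X|^2}\exp\Big(-m\big[I_\nu(X_B;X_AX')+D(\nu_{X_B}\|P_B)\big]\Big).
$$

Because $P$ is a product distribution, the expression in square brackets equals $I_\nu(X;X')-I_\nu(X_A;X')+o(1)$. The uniform average over $\mathcal C_\nu$ therefore satisfies

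$$
\operatorname{avg}\lambda(x|x')\le\exp\Big(m\big[I_\nu(X;X')-I_\nu(X_A;X')-I_A+\delta+o(1)\big]\Big).\tag{24}
$$

Similarly, (18) gives

$$
\operatorname{avg}\kappa(x|x')\le\exp\Big(m\big[I_\nu(X;X')-I_\nu(X_B;X')-I_B+\delta+o(1)\big]\Big).\tag{25}
$$

The averages of $\lambda(x'|x)$ and $\kappa(x'|x)$ obey the same bounds with $\nu$ replaced by its transpose $\nu^{\mathsf T}$.

Let $\Psi(\nu)$ be the expression minimized in (2). Apply Hölder's inequality to the four factors in (21), and use (22)–(25). The terms $I_\nu(X;X')$ cancel, and the contribution of $\mathcal C_\nu$ to (20) is at most

$$
\exp\Big(-m\Big[\frac{I_A+I_B}2+(1-2\theta)H_0+\frac{\Psi(\nu)+\Psi(\nu^{\mathsf T})}4-(2+2\theta)\delta-o(1)\Big]\Big).\tag{26}
$$

The function $\Psi$ takes values in $[0,\infty]$ and is lower semicontinuous on the compact set of distributions on $\mathcal X^2$. It is finite when $X'=X$, so the minimum in (2) is attained and finite. Since both marginals of $\nu$ tend to $P$, compactness also shows that $\Psi(\nu)$ and $\Psi(\nu^{\mathsf T})$ are at least $\Psi_\theta-o(1)$.

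There are only polynomially many types. Summing (26), comparing with (19), and letting $m\to\infty$, we find

$$
H(Y)+\delta\ge\frac{I_A+I_B}2+(1-2\theta)H_0+\frac{\Psi_\theta}2-(2+2\theta)\delta .
$$

Letting $\delta\to0$ and using $I(X;Y)=H(Y)-H_0$ proves (3). ∎
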